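# Hodge-Dependent Stability of Convolutions on Weighted Simplicial Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional networks on simplicial complexes (SCs) apply polynomial filters to node signals, gradient flows and curl flows. Their known stability bound has the same form in all three cases and grows with the square root of the number of simplices. In this paper, we ask whether the three kinds of filter are equally robust to errors in the simplex weights. We show that they are not, and we find the sharp rates. Consider bounded filters that are integral Lipschitz to second order, on SCs with $n$ simplices and unit node weights. A relative weight perturbation is amplified in the worst case by $\Theta(1)$ for node filters, by $\Theta(\log\log n)$ for gradient filters on edges, and by $\Theta(\log n)$ for curl filters on edges and all filters on higher simplices. We also find the sharp joint dependence on the convolution order. The node bound holds on every weighted graph with an explicit constant, and all lower bounds are attained on unweighted complexes.

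## 1 Introduction

Simplicial complex convolutional neural networks (SCCNNs) learn from signals on nodes, edges, triangles and higher simplices (Yang et al., 2025). They filter separately with the lower and upper parts of each Hodge Laplacian, so gradient and curl components receive independent frequency responses. These Laplacians usually involve weights that are estimated or learned, which makes the sensitivity to weight errors important.

Extending the graph analysis of Gama et al. (2020), Yang et al. (2025, Theorem 24) bound the effect of a relative perturbation to first order. Their bound contains a factor $\sqrt{n_k}$, with $n_k$ the number of $k$-simplices, and has the same form for every order and for both Hodge components. In their experiments, node weights matter less than edge and triangle weights, which they attribute to the smaller number of nodes.

This raises a question: *does the stability of a filter depend on which Hodge component it acts on?* A spectral view suggests that it should not. For example, the graph Laplacian and the lower edge Laplacian have the same nonzero frequencies. Yet we show that one response can be uniformly stable on the first and arbitrarily sensitive on the second, on the same graphs and under the same perturbation.

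**Contributions**

- In Section 3, we prove a stability bound for node filters that is independent of the graph, its weights and the convolution order. We then prove bounds of order $\log\log n$ for gradient filters on edges and $\log n$ in general. They hold for finite perturbations, involve no eigenvector misalignment, and extend to SCCNNs.
- In Section 4, we show that these rates are sharp, jointly in the size of the SC and the convolution order. The gradient rate is attained on 4-regular graphs, and the curl rate on unweighted 2-complexes.

We discuss related works and limitations in Section 5. All proofs are in the appendices.

## 2 Background

Unless indicated otherwise, norms are Euclidean or operator norms, and $c,C$ are positive absolute constants.

### 2.1 Convolutions on weighted SCs

Consider an SC with $n_k$ simplices of order $k$, with $n=\sum_k n_k$, and with incidence matrices $B_k$. Positive diagonal matrices $M_k$ hold the simplex weights. The weighted incidence matrices and the lower and upper Laplacians are

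$$R_k=M_{k-1}^{-1/2}B_kM_k^{1/2},\qquad L_{k,\rm d}=R_k^\top R_k,\qquad L_{k,\rm u}=R_{k+1}R_{k+1}^\top. \tag{1}$$

The graph Laplacian is $L_0=L_{0,\rm u}$. The images of $L_{k,\rm d}$ and $L_{k,\rm u}$ are the *gradient* and *curl* spaces, which are orthogonal. We write $\rho$ for the ratio of the largest node weight to the smallest.

A simplicial convolutional filter of order $T$ is $H_k=h_{\rm G}(L_{k,\rm d})+h_{\rm C}(L_{k,\rm u})-h_{\rm G}(0)I$. Its gradient and curl responses $h_{\rm G},h_{\rm C}$ are polynomials of degree at most $T$ that agree at zero. An SCCNN layer is

$$x_k^l=\sigma\big(H^l_{k,\rm d}R_k^\top x_{k-1}^{l-1}+H_k^lx_k^{l-1}+H^l_{k,\rm u}R_{k+1}x_{k+1}^{l-1}\big), \tag{2}$$

where $H^l_{k,\rm d}$ and $H^l_{k,\rm u}$ are polynomials in $L_{k,\rm d}$ and $L_{k,\rm u}$, respectively. The basic object is therefore $h(L)$, with $L\neq0$ a lower or upper Laplacian.

### 2.2 Perturbations and responses

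**Definition 1** (Weight perturbation). The perturbed weights are $\widehat M_j=e^{2E_j}M_j$, where $E_j$ is diagonal and $\|E_j\|\le\epsilon_j\le\epsilon\le1/8$.

Each Laplacian has the form $L=AA^\top$, with $A=R_k^\top$ or $A=R_{k+1}$. Its perturbed version is

$$\widehat L=e^EAe^{2F}A^\top e^E, \tag{3}$$

where $(E,F)=(E_k,-E_{k-1})$ in the lower case and $(E,F)=(-E_k,E_{k+1})$ in the upper case. For $F=0$, this is $L+EL+LE$ to first order, which is the relative model of Yang et al. (2025) with a diagonal $E$.

**Definition 2** (Admissible response). A polynomial $h$ is *admissible* for $L$ if

$$|h(\lambda)|\le1,\quad|\lambda h'(\lambda)|\le1,\quad|\lambda^2h''(\lambda)|\le1\qquad\text{for }0\le\lambda\le\Lambda:=2\|L\|. \tag{4}$$

The first two conditions are the usual boundedness and integral Lipschitz conditions. The third is additional. Smoothness beyond one derivative is customary in operator-norm estimates, since Lipschitz functions need not be operator Lipschitz (Aleksandrov & Peller, 2016). Up to an absolute factor, Eq. (4) holds for $(1-\lambda/\Lambda)^T$ at every order $T$, and thus for diffusion wavelets.

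## 3 How robust are simplicial filters to weight perturbations?

A filter on $k$-simplices depends on the weights of order $k$ and on those of one adjacent order. The two play different roles.

**Theorem 3.** *Let $L$ be $L_{k,\rm d}$ or $L_{k,\rm u}$ on any weighted SC, and let $h$ be admissible of degree at most $T\ge1$. Put $\epsilon'=\epsilon_{k-1}$ in the lower case and $\epsilon'=\epsilon_{k+1}$ in the upper case. Then*

$$\|h(\widehat L)-h(L)\|\le\kappa\,\epsilon_k+10\,\epsilon', \tag{5}$$

*where we may take*

- *(a) $\kappa=58$ if $L=L_0$;*
- *(b) $\kappa=C\log\log(16n\rho)$ if $L=L_{1,\rm d}$;*
- *(c) $\kappa=C\min\{\log(2n),\log\log(16T)\}$ in every case.*

We give a four-step proof in Appendix A. Two consequences are immediate. First, errors in the weights of an adjacent order are amplified by at most a constant. Second, the same holds for errors in the node weights, in every filter of the network.

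The proof traces all possible growth to one operation, the triangular truncation of $E$ with respect to the ordering of the frequencies. Each case controls it differently. In general, it costs the logarithm of the number of frequency scales. For gradient flows, a bound on electrical currents shows that only scales within $O(\log(n\rho))$ octaves interact appreciably. For node signals, the positivity of heat diffusion removes the growth entirely.

**Corollary 4** (SCCNNs). *Suppose that all responses in Eq. (2) are admissible, that $\sigma$ is 1-Lipschitz with $\sigma(0)=0$, and that $\|R_k\|,\|\widehat R_k\|\le r$ for all $k$. Let $\kappa$ be the largest constant from Theorem 3 among the filters, and let $x^l$ stack the signals of all orders. For a common input $x^0$,*

$$\|\hat x^l-x^l\|\le l\,(2\kappa+23)(1+2r)^l\,\epsilon\,\|x^0\|.$$

## 4 From upper bounds to sharp rates

Triangular truncation is known to be unbounded on general matrices. Here, however, $L$ must come from a complex and $E$ must be diagonal in the simplex basis. By Theorem 3(a), these constraints rule out any growth on nodes. We now show that they do not rule it out elsewhere. Write

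$$\partial_Eh(L)=\frac{d}{d\eta}h(e^{\eta E}Le^{\eta E})\Big|_{\eta=0}.$$

**Proposition 5** (Gradient filters). *For every large even $N$, there is an unweighted simple 4-regular graph with $\exp(O(N^2\log N))$ nodes, a diagonal $E$ with entries $\pm1$, and an admissible $h$ of degree $\exp(O(N\log N))$, such that $\|\partial_Eh(L_{1,\rm d})\|\ge c\log N$.*

Under the same perturbation of the edge weights, $h(L_0)$ has derivative of norm at most 10. Thus the nonzero frequencies and the response do not determine the stability of a filter.

**Proposition 6** (Curl and triangle filters). *Let $L$ stand for either $L_{1,\rm u}$ or $L_{2,\rm d}$. For every large even $N$, there is an unweighted 2-complex with $N^{O(1)}$ simplices, a diagonal $E$ with entries in $\{0,\pm1\}$, and an admissible $h$ of degree $\exp(O(N\log N))$, such that $\|\partial_Eh(L)\|\ge c\log N$.*

Let $\Delta_{k,\rm d}(n,T)$ be the supremum of $\|h(\widehat L_{k,\rm d})-h(L_{k,\rm d})\|/\epsilon$ over all weight perturbations, all admissible $h$ of degree at most $T$, and all SCs with at most $n$ simplices and unit node weights. The other weights are arbitrary. Define $\Delta_{k,\rm u}(n,T)$ in the same way.

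**Theorem 7** (Sharp rates). *For all large $n$ and $T$, the following hold up to constant factors that depend only on $k$.*

| Filter | Constant | Rate |
|---|---|---|
| Node | $\Delta_{0,\rm u}$ | $1$ |
| Gradient, on edges | $\Delta_{1,\rm d}$ | $\min\{\log\log n,\ \log\log T\}$ |
| Curl, on edges | $\Delta_{1,\rm u}$ | $\min\{\log n,\ \log\log T\}$ |
| Either part, $k\ge2$ | $\Delta_{k,\rm d},\ \Delta_{k,\rm u}$ | $\min\{\log n,\ \log\log T\}$ |

*The rates are unchanged if the unperturbed SC is required to be unweighted.*

The proofs are in Appendix B.

## 5 Related Works, Discussions and Conclusion

**Related works** The closest results are those of Gama et al. (2020) and Yang et al. (2025). Their relative perturbation framework continues to guide filter design (Schmidt & Mateos, 2026). It allows general perturbation matrices and needs only one derivative of the response, so our bounds sharpen theirs under different hypotheses. Levie et al. (2019) and Kenlay et al. (2021) give size-independent bounds for additive perturbations, with constants that grow with the order or sharpness of the filter.

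Our question is also a discrete relative of the Kato square root problem. Axelsson et al. (2006, Theorem 7.3) prove that bounded holomorphic functions of the Hodge–Dirac operator on a compact manifold are Lipschitz in the metric, with a constant depending on the manifold. Multiplicative perturbations and semigroup paraproducts, which underlie Theorem 3(a), have been studied under volume growth and kernel decay assumptions (Duong & Ouhabaz, 1999; Frey, 2013). We follow the paraproduct strategy but need neither assumption.

Several other ideas are borrowed. Theorem 3(c) rests on the classical logarithmic bound for triangular truncation (Kwapień & Pełczyński, 1970). Pairing separated frequencies with a Hilbert-type matrix goes back to McIntosh (1972). Maas & van Neerven (2009) transfer such examples to Gaussian space through linear functions. Our graph construction is a finite counterpart, which approximates rotations by permutations in the spirit of Lax (1971) and Lubotzky & Shalom (2004). Repeated doubling of cycles is a known source of large torsion and small spectral gaps (Newman, 2019; Black et al., 2023).

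**Discussions** The rates grow very slowly, and the $\log n$ rate requires an order exponential in a power of $n$. We therefore do not claim that they explain differences measured on small datasets. The practical message lies in the upper bounds: once Eq. (4) is enforced, a higher convolution order costs almost no stability. One case is not settled here. If the node weights are also unrestricted, our results place the gradient rate between $\log\log n$ and $\log n$.

**Conclusion** Node, gradient and curl filters have three different worst-case sensitivities to weight errors. Among all lower and upper Laplacians, only the graph Laplacian admits a bound that is uniform in both the size of the complex and the convolution order.

## References

- A. Aleksandrov and V. Peller. Operator Lipschitz functions. *Russian Math. Surveys*, 2016.
- A. Axelsson, S. Keith and A. McIntosh. Quadratic estimates and functional calculi of perturbed Dirac operators. *Invent. Math.*, 2006.
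- M. Black, W. Maxwell and A. Nayyeri. An incremental span-program-based algorithm and the fine print of quantum topological data analysis. Preprint, 2023.
- X. T. Duong and E. M. Ouhabaz. Complex multiplicative perturbations of elliptic operators: heat kernel bounds and holomorphic functional calculus. *Differential Integral Equations*, 1999.
- D. Frey. Paraproducts via $H^\infty$-functional calculus. *Rev. Mat. Iberoam.*, 2013.
- F. Gama, J. Bruna and A. Ribeiro. Stability properties of graph neural networks. *IEEE Trans. Signal Process.*, 2020.
- R. Horn and C. Johnson. *Topics in Matrix Analysis*. Cambridge, 1991.
- H. Kenlay, D. Thanou and X. Dong. Interpretable stability bounds for spectral graph filters. *ICML*, 2021.
- S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.
- P. Lax. Approximation of measure preserving transformations. *Comm. Pure Appl. Math.*, 1971.
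- R. Levie, E. Isufi and G. Kutyniok. On the transferability of spectral graph filters. *SampTA*, 2019.
- A. Lubotzky and Y. Shalom. Finite representations in the unitary dual and Ramanujan groups. *Contemp. Math.*, 2004.
- J. Maas and J. van Neerven. Boundedness of Riesz transforms for elliptic operators on abstract Wiener spaces. *J. Funct. Anal.*, 2009.
- A. McIntosh. On the comparability of $A^{1/2}$ and $A^{*1/2}$. *Proc. Amer. Math. Soc.*, 1972.
- A. Newman. Small simplicial complexes with prescribed torsion in homology. *Discrete Comput. Geom.*, 2019.
- A. Paeth. A fast algorithm for general raster rotation. *Graphics Interface*, 1986.
- G.-C. Rota. An "Alternierende Verfahren" for general positive operators. *Bull. Amer. Math. Soc.*, 1962.
- M. Schmidt and G. Mateos. Stabilizing filters for graph signal generation. arXiv:2610.28318, 2026.
- E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton, 1970.
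- M. Yang, G. Leus and E. Isufi. Hodge-aware convolutional learning on simplicial complexes. *TMLR*, 2025.

## A Proofs for Section 3

### A.1 Step I: Reduction to a commutator

Fix an orthonormal eigenbasis of $L$, with eigenvalues $\lambda_i$. For a function $\psi(\lambda,\mu)$, let $\psi\circ X$ have entries $\psi(\lambda_i,\lambda_j)X_{ij}$ in this basis. We use Schur's bound (Horn & Johnson, 1991, Chapter 5): if $\psi(\lambda_i,\lambda_j)=\langle p_i,q_j\rangle$ in a Hilbert space, then $\|\psi\circ X\|\le\max_i\|p_i\|\max_j\|q_j\|\,\|X\|$.

Define

$$\tau(\lambda,\mu)=\frac{\lambda-\mu}{\lambda+\mu},\qquad\gamma(\lambda,\mu)=\frac{2\sqrt{\lambda\mu}}{\lambda+\mu}=\int_0^\infty\sqrt{2\lambda}\,e^{-t\lambda}\sqrt{2\mu}\,e^{-t\mu}\,dt,$$

with both set to zero at $(0,0)$. Schur's bound gives $\|\gamma\circ X\|\le\|X\|$. Let $\Pi$ and $\Pi'$ be spectral projectors onto eigenvalues that are at least $\lambda_*>0$ and at most $\mu_*$, respectively. Since $\tau-1=-\gamma\sqrt{\mu/\lambda}$ for $\lambda>0$,

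$$\|\Pi(\tau\circ E-E)\Pi'\|\le\sqrt{\mu_*/\lambda_*}\,\|E\|. \tag{6}$$

The matrix $\tau\circ E$ is antisymmetric, so the same bound holds for $\Pi'(\tau\circ E+E)\Pi$.

**Lemma 8.** *Let $L(\eta)=e^{\eta E}Ae^{2\eta F}A^\top e^{\eta E}$ and $L=L(0)$. If the inequalities in Eq. (4) hold on an interval $[0,\Lambda]$ containing the spectrum of $L$, then*

$$\Big\|\frac{d}{d\eta}h(L(\eta))\Big|_{\eta=0}-[h(L),\tau\circ E]\Big\|\le10(\|E\|+\|F\|).$$

*Proof.* Let $h^{[1]}$ be the divided difference of $h$, and put $\varphi=\sqrt{\lambda\mu}\,h^{[1]}$. The derivative equals $h^{[1]}\circ(EL+LE+2AFA^\top)$, as one checks on monomials. By polar decomposition, $AFA^\top=L^{1/2}F'L^{1/2}$ with $\|F'\|\le\|F\|$. Moreover,

$$(\lambda+\mu)h^{[1]}=\tau\cdot(h(\lambda)-h(\mu))+2\gamma\varphi.$$

The derivative is therefore $[h(L),\tau\circ E]+2\varphi\circ(\gamma\circ E+F')$. It suffices to show that $\|\varphi\circ X\|\le5\|X\|$.

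The symbol $\varphi$ vanishes if $\lambda\mu=0$. On $J=(-\infty,\log\Lambda]$, put $g(x)=h(e^x)$, so that $|g'|\le1$ and $|g''|\le2$. Then

$$\varphi(e^x,e^y)=p_x(y):=g^{[1]}(x,y)\,\omega(x-y),\qquad\omega(u)=\frac{u/2}{\sinh(u/2)}.$$

We have $|g^{[1]}|\le1$, $|\partial_yg^{[1]}|\le1$, $|\omega'|\le\omega/2$ and $\int_{\mathbb R}\omega^2=2\pi^2/3$. Hence, in the Sobolev space $H^1(J)$,

$$\|p_x\|^2\le(1+9/4)\,2\pi^2/3<25.$$

Point evaluation on $H^1(J)$ has norm at most one, because $p(y)^2=2\int_{-\infty}^ypp'$. Schur's bound completes the proof. ∎

For $0\le\eta\le1$, the matrix $L(\eta)$ is the corresponding Laplacian of a reweighted SC. Since $e^{4\epsilon}<2$, its spectrum lies in $[0,2\|L(0)\|]$ and its node weight ratio is at most $2\rho$. Lemma 8 applies at each $\eta$, with $A$ replaced by $e^{\eta E}Ae^{\eta F}$. After integration in $\eta$, Theorem 3 reduces to the bound

$$\|[h(L),\tau\circ E]\|\le\kappa-10\qquad\text{for diagonal }E\text{ with }\|E\|\le1 \tag{7}$$

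for each of these Laplacians. The left side is at most $2\|\tau\circ E\|$.

### A.2 Step II: The general bound (c)

For $a\in\mathbb Z$, let $\Pi_a$ be the spectral projector of $L$ for $[2^a,2^{a+1})$. Put

$$E^{(r)}=\sum_a\Pi_{a+r}E\Pi_a,\qquad S=\sum_r\operatorname{sgn}(r)E^{(r)}.$$

The norm of a matrix supported on one block diagonal is the largest norm of its blocks. By Eq. (6), the $r$th block diagonal of $\tau\circ E-S$ thus has norm at most $2^{(1-|r|)/2}$ for $r\ne0$, and at most $1+\sqrt2$ for $r=0$. The blocks involving $\ker L$ contribute at most one. Therefore,

$$\|\tau\circ E-S\|\le C. \tag{8}$$

**1. Dependence on $n$.** If $m$ of the projectors are nonzero, then $\|S\|\le\lceil\log_2m\rceil$. To see this, split them into a lower and an upper half. The two off-diagonal blocks together have norm at most one, and we recurse in the two diagonal blocks. Since $m\le n$, this gives the first bound in (c).

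**2. Dependence on $T$.** Markov's polynomial inequality gives $|h(\lambda)-h(0)|\le2T^2\lambda/\Lambda$. Call $a$ *low* if $2^{a+1}\le\Lambda/T^2$, and split $h(L)-h(0)I=H_{\rm lo}+H_{\rm hi}$ accordingly.

The norms $\|H_{\rm lo}\Pi_a\|$ sum to at most 4. Also, $\Pi_aS=\Pi_aE\sum_b\operatorname{sgn}(a-b)\Pi_b$ has norm at most one, as does $S\Pi_a$. Thus $\|[H_{\rm lo},S]\|\le8$.

The commutator $[H_{\rm hi},S]$ does not change if we merge all low projectors into one in the definition of $S$. At most $2\log_2T+3$ nonzero projectors remain, and $\|H_{\rm hi}\|\le2$. The halving argument and Eq. (8) give the second bound in (c). ∎

### A.3 Step III: The gradient bound (b)

Here $A=M_1^{1/2}B_1^\top M_0^{-1/2}$. For $y\in\operatorname{im}A$, the current $\jmath=M_1^{1/2}y$ has the form $M_1B_1^\top f$ for a node potential $f$. Any edge with nonzero current crosses the boundary of a level set $\{f>t\}$, and all currents cross that boundary in the same direction. Summing $B_1\jmath$ over the level set gives $\|\jmath\|_\infty\le\|B_1\jmath\|_1$.

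Since $E$ is diagonal, it follows that $\|B_1E\jmath\|\le2\|\jmath\|_1\le2n_1\sqrt{n_0}\,\|B_1\jmath\|$. Hence

$$\|A^\top Ey\|\le K\|A^\top y\|,\qquad K=2n_1\sqrt{2n_0\rho}.$$

For $y\in\operatorname{im}\Pi_a$, this yields

$$\|\Pi_{a+r}Ey\|\le2^{-(a+r)/2}\|A^\top Ey\|\le K2^{(1-r)/2}\|y\|.$$

By symmetry, $\|E^{(r)}\|\le K2^{(1-|r|)/2}$ for all $r$. With $w=\lceil2\log_2K\rceil$, the terms of $S$ with $|r|>w$ have total norm at most $C$. The other terms sum to

$$\frac1{2\pi}\int_0^{2\pi}\Big(\sum_{|r|\le w}\operatorname{sgn}(r)e^{-\mathrm ir\theta}\Big)U_\theta EU_\theta^*\,d\theta,\qquad U_\theta=\sum_ae^{\mathrm ia\theta}\Pi_a.$$

The scalar factor is a multiple of the conjugate Dirichlet kernel and has $L^1$ norm $O(\log(w+2))$. Together with Eq. (8), this proves (b). ∎

### A.4 Step IV: The node bound (a)

We prove that $\|\tau\circ E\|\le24$, which gives Eq. (7) with $\kappa=58$.

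Conjugation by $M_0^{1/2}$ leaves $E$ unchanged. It turns $L_0$ into $\mathcal L=M_0^{-1}B_1M_1B_1^\top$, which is self-adjoint for $\langle f,g\rangle=f^\top M_0g$. We use this inner product and its norm throughout this step. The matrices $P_t=e^{-t\mathcal L}$ are nonnegative with row sums one, and we write $f_t=P_tf$.

On an edge $e$ of weight $c_e$, let $\nabla f$ be the difference and $\bar f$ the average of the two endpoint values. Then

$$\nabla(fg)=\bar f\nabla g+\bar g\nabla f,\qquad D(f,g):=\langle f,\mathcal Lg\rangle=\sum_ec_e\nabla f\nabla g.$$

Write $D(f)=D(f,f)$. Let $b$ be the diagonal of $E$, so that $|b_t|\le1$ for all $t$. For unit vectors $f,g$, put $w_t=\mathcal Lg_t$ and

$$\mathcal I(f,g)=\int_0^\infty\langle b,f_tw_t\rangle\,dt.$$

Expanding in eigenvectors gives $\langle f,(\tau\circ E)g\rangle=\mathcal I(g,f)-\mathcal I(f,g)$. It thus suffices to show that $|\mathcal I(f,g)|\le12$. For any unit vector $f$, the spectral theorem gives

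$$\int_0^\infty D(f_t)\,dt\le\tfrac12,\qquad\int_0^\infty t\|\mathcal Lf_t\|^2dt\le\tfrac14,\qquad\int_0^\infty t^2D(\mathcal Lf_t)\,dt\le\tfrac14. \tag{9}$$

**1. A weighted energy estimate.** For any node signal $p$, the product rule gives

$$-\frac12\frac d{dt}\|b_tp_t\|^2=\sum_ec_e\Big(\overline{p_t^2}(\nabla b_t)^2+\overline{b_t^2}(\nabla p_t)^2+4\bar b_t\bar p_t\nabla b_t\nabla p_t\Big).$$

Put $X=\bar p_t\nabla b_t$ and $Y=\bar b_t\nabla p_t$. The bracket is at least $X^2+Y^2+4XY\ge\frac12X^2-7Y^2$. We integrate in $t$ and use $|\bar b_t|\le1$ and Eq. (9) to obtain

$$\int_0^\infty\sum_ec_e\,\bar p_t^{\,2}(\nabla b_t)^2\,dt\le8\|p\|^2. \tag{10}$$

**2. Different diffusion times.** Let $f^*=\sup_{t\ge0}|f_t|$. The maximal inequality for reversible Markov semigroups states that $\|f^*\|\le2\|f\|$ (Rota, 1962; Stein, 1970). It follows from Doob's inequality, since the stationary chain $(\xi_s)$ satisfies $P_{2t}f(\xi_0)=\mathbb E[\,\mathbb E[f(\xi_0)\mid\xi_s,\,s\ge t]\mid\xi_0]$.

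For $0<\theta\le1$, positivity gives $|f_t|=|P_{\theta t}f_{(1-\theta)t}|\le P_{\theta t}f^*$. Now expand $\nabla(b_{\theta t}f_t)=\bar b_{\theta t}\nabla f_t+\bar f_t\nabla b_{\theta t}$. We bound the first term by Eq. (9), and the second by Eq. (10) with $p=f^*$ and time $\theta t$. This gives

$$G_\theta:=\Big(\int_0^\infty D(b_{\theta t}f_t)\,dt\Big)^{1/2}\le\frac{1+8\theta^{-1/2}}{\sqrt2}. \tag{11}$$

**3. Bound of $\mathcal I$.** Insert $b=b_t+t\int_0^1\mathcal Lb_{\theta t}\,d\theta$ into the definition of $\mathcal I$. Then

$$\mathcal I(f,g)=\int_0^\infty D(b_tf_t,g_t)\,dt+\int_0^1\!\!\int_0^\infty t\,D(b_{\theta t},f_tw_t)\,dt\,d\theta.$$

The first term is at most $G_1/\sqrt2\le9/2$ in absolute value. For the second, the product rule gives

$$D(b_{\theta t},f_tw_t)=D(b_{\theta t}f_t,w_t)+\langle b_{\theta t}w_t,\mathcal Lf_t\rangle-2\sum_ec_e\bar b_{\theta t}\nabla f_t\nabla w_t.$$

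Multiply by $t$ and integrate. By Cauchy–Schwarz and Eq. (9), the three terms contribute at most $G_\theta/2$, $1/4$ and $1/\sqrt2$. Eq. (11) gives $\int_0^1G_\theta\,d\theta\le17/\sqrt2$, so

$$|\mathcal I(f,g)|\le\frac92+\frac{17}{2\sqrt2}+\frac14+\frac1{\sqrt2}<12.$$

This completes the proof of Theorem 3. ∎

### A.5 Proof of Corollary 4

Reweighting preserves $L_{k,\rm d}L_{k,\rm u}=0$, so all filters have norm at most one before and after the perturbation. The linear part of a layer is block tridiagonal, with norm at most $1+2r$.

By Theorem 3, its diagonal blocks change by at most $2(\kappa+10)\epsilon$. Since $\|\widehat R_k-R_k\|\le(e^{2\epsilon}-1)r\le3\epsilon r$, its other blocks change by at most $(\kappa+13)r\epsilon$. The total change is thus at most $(2\kappa+23)(1+2r)\epsilon$. Using $\|x^{l-1}\|\le(1+2r)^{l-1}\|x^0\|$, we get

$$\|\hat x^l-x^l\|\le(1+2r)\|\hat x^{l-1}-x^{l-1}\|+(2\kappa+23)(1+2r)^l\epsilon\|x^0\|.$$

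The claim follows by induction. ∎

## B Proofs for Section 4

We choose orientations freely, since changing them conjugates each Laplacian by a diagonal sign matrix.

### B.1 A criterion for instability

For even $N$, define the symmetric $N\times N$ matrix $Z$ by

$$Z_{ii}=0,\qquad Z_{ij}=\frac{(-1)^i-(-1)^j}{2\pi(j-i)}\quad(i\ne j).$$

By Hilbert's inequality, the matrix with off-diagonal entries $1/(j-i)$ has norm at most $\pi$. Hence $\|Z\|\le1$.

**Lemma 9.** *Let $L=AA^\top$, and let $E$ be diagonal with $\|E\|\le1$. Let $Q\ge N$ be an integer with $1\le\Lambda=2\|L\|\le Q$, and put $s_j=Q^{-6j}$. Suppose that vectors $u_j,u_j',z_j$, for $1\le j\le N$, satisfy*

- *(i) $\|u_j\|\le2$, $\|u_j-u_j'\|\le1/N$ and $\|u_j-Az_j\|\le1/N$;*
- *(ii) $\|A^\top u_j'\|\le Qs_j$ and $\|z_j\|\le Q/s_j$;*
- *(iii) $|\langle u_i,Eu_j\rangle-Z_{ij}|\le1/N$ for all $i,j$.*

*Then some admissible $h$ of degree at most $Q^{12N+6}$ has $\|\partial_Eh(L)\|\ge c\log N-C$.*

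*Proof.* **1. Frequency localization.** Let $\Pi_j$ now be the spectral projector for $I_j=[Q^{-4}s_j^2,Q^4s_j^2]$. These intervals are separated by factors of at least $Q^4$. By (ii), the part of $u_j'$ above $I_j$ and the part of $Az_j$ below $I_j$ each have norm at most $1/Q$. By (i), the mutually orthogonal vectors $v_j=\Pi_ju_j$ satisfy $\|u_j-v_j\|\le4/N$.

**2. The response.** Put $T_j=Q^{12j-6}$, and define

$$\psi_j(\lambda)=(1-\lambda/\Lambda)^{T_j}-(1-\lambda/\Lambda)^{T_{j+1}}\quad(1\le j\le N),\qquad h_0=\sum_{j\text{ even}}\psi_j.$$

On $[0,\Lambda]$, the $\psi_j$ are nonnegative and sum to at most one. On $I_j$, we have $\psi_j\ge1-Q^{-2}-e^{-Q}\ge1-2/N$. Thus $h_0$ is within $2/N$ of one on the even intervals, and within $2/N$ of zero on the odd intervals.

For $r\in\{1,2\}$ and $x\in[0,1]$, we have $|x^r\partial_x^r(1-x)^{T_j}|\le(T_jx)^re^{-T_jx/2}$. These bounds have a uniformly bounded sum over the geometric sequence $T_j$. So $h=h_0/C_0$ is admissible for an absolute constant $C_0$.

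**3. The commutator.** Let $i$ be even and $j$ odd. By Eq. (6), the block $\Pi_i(\tau\circ E)\Pi_j$ is within $Q^{-2}$ of $\operatorname{sgn}(j-i)\Pi_iE\Pi_j$. Steps 1 and 2 and condition (iii) then give

$$\langle v_i,[h_0(L),\tau\circ E]v_j\rangle=\operatorname{sgn}(j-i)Z_{ij}+O(1/N)=\frac1{\pi|i-j|}+O(1/N).$$

The sum over all such pairs is at least $cN\log N-CN$. Both $\sum_{i\text{ even}}v_i$ and $\sum_{j\text{ odd}}v_j$ have norm at most $\sqrt{2N}$. The commutator therefore has norm at least $c\log N-C$, and Lemma 8 with $F=0$ completes the proof. ∎

### B.2 Proof of Proposition 5

Take $Q=N\ge16$. We encode $Z$ in two rotations, approximate them by permutations, and use the permutations as the edges of a graph.

**1. Two rotations.** Put $\Sigma=\operatorname{diag}(s_1,\dots,s_N)$ and $W_\pm=\Sigma(I\pm Z)\Sigma/2$. Then

$$0\preceq W_\pm\preceq I,\qquad W_++W_-=\Sigma^2,\qquad W_+-W_-=\Sigma Z\Sigma. \tag{12}$$

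Choose symmetric $\Theta_\pm$ with spectrum in $[0,\pi/3]$ such that $2I-2\cos\Theta_\pm=W_\pm$. The orthogonal matrices

$$g_\pm=\begin{pmatrix}\cos\Theta_\pm&-\sin\Theta_\pm\\ \sin\Theta_\pm&\cos\Theta_\pm\end{pmatrix}$$

satisfy $2I-g_\pm-g_\pm^\top=W_\pm\oplus W_\pm$.

**2. Two permutations.** Each rotation is a product of three shears of norm at most two (Paeth, 1986):

$$g=\begin{pmatrix}I&-\tan(\Theta/2)\\0&I\end{pmatrix}\begin{pmatrix}I&0\\ \sin\Theta&I\end{pmatrix}\begin{pmatrix}I&-\tan(\Theta/2)\\0&I\end{pmatrix}.$$

Rounding the increment of each shear to an integer vector gives a bijection of $\mathbb Z^{2N}$. The composition of the three differs from $g$ by at most $7\sqrt N$ at each point.

Let $\Omega$ be the set of lattice points of norm at most $\varrho=N^{25N}$. The bijection sends the points of norm at most $\varrho-7\sqrt N$ into $\Omega$. Extend this restriction arbitrarily to a permutation $\pi_\pm$ of $\Omega$.

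The number of lattice points in a ball of radius $r$ lies between the volumes of the balls of radii $r\pm\sqrt{N/2}$. So the exceptional points form a fraction $O(N^{3/2}/\varrho)$ of $\Omega$, and at least half of $\Omega$ has norm at least $\varrho/2$. Averaging over $x\in\Omega$ gives

$$\operatorname{avg}\|\pi_\pm x-g_\pm x\|^2=O(N^{3/2}\varrho),\qquad\operatorname{avg}xx^\top=\nu^2I,\quad\nu^2\ge\varrho^2/(16N). \tag{13}$$

The second average is a multiple of $I$ because $\Omega$ is invariant under signed permutations of the coordinates.

**3. The graph.** On $\Omega\times\mathbb Z_5$, join $(x,a)$ to $(\pi_+x,a+1)$ and to $(\pi_-x,a+2)$. The four neighbors of a node lie in four different other layers, so the graph is simple and 4-regular. It has at most $5(3\varrho)^{2N}=\exp(O(N^2\log N))$ nodes, and $1\le\Lambda\le16$.

Let $U_\pm$ act on node signals by composition with these two permutations of $\Omega\times\mathbb Z_5$. Let $E$ be $+1$ on the first class of edges and $-1$ on the second. With $L_\pm=2I-U_\pm-U_\pm^\top$, we have

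$$A=B_1^\top=\begin{pmatrix}U_+-I\\U_--I\end{pmatrix},\qquad A^\top A=L_++L_-,\qquad A^\top EA=L_+-L_-.$$

**4. The test flows.** Define $(\mathcal Jv)(x,a)=\langle v,x\rangle/(\nu\sqrt{5|\Omega|})$ for $v\in\mathbb R^{2N}$. By Eq. (13), $\mathcal J$ is an isometry and

$$\|U_\pm\mathcal J-\mathcal Jg_\pm^\top\|\le\delta,\qquad\delta=O(N^{5/4}\varrho^{-1/2}).$$

By orthogonality, we also have $\|U_\pm^\top\mathcal J-\mathcal Jg_\pm\|\le\delta$. Hence $\|L_\pm\mathcal J-\mathcal J(W_\pm\oplus W_\pm)\|\le2\delta$.

Set $z_j=\mathcal Je_j/s_j$ and $u_j=u_j'=Az_j$ for $j\le N$. From Eq. (12),

$$\|u_j\|^2\le1+\frac{4\delta}{s_j^2},\qquad\|A^\top u_j\|\le s_j+\frac{4\delta}{s_j},\qquad|\langle u_i,Eu_j\rangle-Z_{ij}|\le\frac{4\delta}{s_is_j}.$$

For large $N$, we have $4\delta\le N^{-12N-1}=s_N^2/N$. Lemma 9 then applies. ∎

### B.3 Proof of Proposition 6

We place the test signals on long cylinders and make their frequencies small by repeatedly doubling cycles. We identify a closed walk with its edge chain. The *circulation* of a flow along the walk is their inner product.

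**1. Tubes.** Let $\omega,\omega'$ be closed walks on disjoint node sets, and let $P\ge3$ be the larger of their lengths. Traverse each twice, and pad the shorter with back-and-forth steps. This gives closed walks $(v_i)$ and $(v_i')$ of length $2P$ with chains $2\omega$ and $2\omega'$.

Add new nodes $o_i$, $i\in\mathbb Z_{2P}$, and the triangles $\{v_i,v_{i+1},o_i\}$ and $\{v_{i+1},o_i,o_{i+1}\}$, together with their edges. Do the same for $v'$ with the same $o_i$. We call the result a *tube* from $\omega$ to $\omega'$. Its new edges are distinct, because consecutive nodes of a walk differ. It has two properties.

- (T1) The chain $\omega-\omega'$ is the boundary of a chain with coefficients $\pm1/2$ on the $8P$ new triangles.
- (T2) A flow with equal circulations along $\omega$ and $\omega'$ extends to the tube with zero curl on the new triangles. Its new entries are at most $O(P)$ times its largest absolute entry on the two walks.

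For (T1), orient the triangles coherently and add them. For (T2), copy the flow along $(v_i)$ to the ring $(o_i)$. On each side of the ring, set one connecting edge to zero, and let each successive triangle determine the next connecting edge. This process closes up because the circulations agree.

**2. Integer vectors.** Put

$$V=\begin{pmatrix}((I+Z)/2)^{1/2}\\((I-Z)/2)^{1/2}\end{pmatrix},\qquad\Xi=\begin{pmatrix}I&0\\0&-I\end{pmatrix},$$

so that $V^\top V=I$ and $V^\top\Xi V=Z$. Round $N^3V$ entrywise to an integer matrix $\Gamma$. Then $\|\Gamma/N^3-V\|\le N^{-2}$. Let $p_j$ be the columns of $\Gamma/N^3$, and let $p_j^*$ be the dual basis of their span. Both are within $O(N^{-2})$ of $Ve_j$. Thus

$$\langle p_i,p_j^*\rangle=\delta_{ij},\qquad\|p_j-p_j^*\|=O(N^{-2}),\qquad p_i^\top\Xi p_j=Z_{ij}+O(N^{-2}). \tag{14}$$

**3. The common part.** Let $\ell=N^{24}$. Take $2N$ copies $Y_q$ of the cylinder with nodes $\mathbb Z_3\times\{0,\dots,\ell\}$ and triangles

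$$\{(a,t),(a+1,t),(a,t+1)\},\qquad\{(a+1,t),(a,t+1),(a+1,t+1)\}.$$

Identify their nodes $(0,0)$. Let $\beta_q$ be the circle $t=0$ in $Y_q$. Then $\omega_j=\sum_q\Gamma_{qj}\beta_q$ is a closed walk of length $O(N^4)$.

Let $Q$ be a power of two, to be fixed in Step 6, and put $m_j=6j\log_2Q$, so that $s_j=2^{-m_j}$. For each $j\le N$, add disjoint circles $c_{j,0},\dots,c_{j,m_j}$ of length three, and a tube from $\omega_j$ to $c_{j,0}$. Below, "poly" denotes a bound $N^{O(1)}$ that does not depend on $Q$.

**4. The case $L=L_{1,\rm u}$, with $A=B_2$.** Add a tube from $c_{j,r-1}$ to $2c_{j,r}$ for $1\le r\le m_j$, and fill $c_{j,m_j}$ with a triangle.

The cylinder $Y_q$, taken on its own, has a one-dimensional harmonic space. Let $y_q$ be its unit harmonic flow with circulation $\alpha>0$ along $\beta_q$. Then $\beta_q-\alpha y_q$ is a boundary in $Y_q$.

By rotational symmetry, $y_q$ equals $\alpha/3$ on every edge of every circle $t=\text{const}$, so $\alpha\le\sqrt{3/\ell}$. Conversely, the flow that equals $1/3$ on the edges advancing $a$ by one, and zero on the others, is curl-free. It has circulation one and norm at most $\sqrt\ell$. Pairing it with $\beta_q-\alpha y_q$ gives $\alpha\ge\ell^{-1/2}$.

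Set $u_j=\sum_qp_{j,q}y_q$. We construct $z_j$ and $u_j'$ in turn.

Write $y_q-\beta_q/\alpha=B_2\zeta_q$ within $Y_q$. Solving for $\zeta_q$ triangle by triangle from a boundary edge shows that $\|\zeta_q\|_\infty\le\|y_q-\beta_q/\alpha\|_1\le\text{poly}$. So $u_j$ differs from $\omega_j/(N^3\alpha)$ by the boundary of a chain of norm poly. Next, $\omega_j$ is the boundary of the following chain: the chain (T1) of its initial tube, plus $2^{r-1}$ times that of its $r$th doubling tube for each $r$, plus $2^{m_j}$ times the final triangle. Summing the geometric series gives $u_j=Az_j$ with $\|z_j\|\le\text{poly}/s_j$.

Define $u_j'=\sum_qp^*_{j,q}y_q$ on the cylinders. By Eq. (14), its circulation along $\omega_i$ is $N^3\alpha\delta_{ij}$. On $c_{i,r}$, let it be the uniform flow with circulation $2^{-r}N^3\alpha\delta_{ij}$, and extend it by (T2). The initial tubes have $O(N^5)$ edges in total, with entries $O(N^7\alpha)$, and the entries on the doubling tubes decay geometrically. The part outside the cylinders thus has norm $O(N^{10}\alpha)=O(N^{-2})$. Hence $\|u_j-u_j'\|=O(N^{-2})$. The only nonzero curl of $u_j'$ is on the triangle filling $c_{j,m_j}$, so $\|A^\top u_j'\|=N^3\alpha s_j$.

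**5. The case $L=L_{2,\rm d}$, with $A=B_2^\top$.** Start again from Step 3. Add a tube from $2c_{j,r-1}$ to $c_{j,r}$ for $1\le r\le m_j$, and leave the last circle unfilled. Fill the circle $t=\ell$ of each $Y_q$, which turns it into a disk.

Let $y_q$ now equal $\alpha=(6\ell+1)^{-1/2}$ on each coherently oriented triangle of $Y_q$. Then $\|y_q\|=1$ and $B_2y_q=\alpha\beta_q$. Set $u_j=\sum_qp_{j,q}y_q$, so that $B_2u_j=\alpha N^{-3}\omega_j$.

By (T1), $\omega_j-2^{-m_j}c_{j,m_j}$ is the boundary of a chain of norm $O(N^2)$, in which the $r$th doubling tube has the factor $2^{-r}$. Subtract $\alpha N^{-3}$ times this chain from $u_j$ to define $u_j'$. Then $\|u_j-u_j'\|=O(N^{-2})$ and $\|A^\top u_j'\|\le s_j$.

Next, choose an edge flow $z_j$ on the disks with curl $\sum_qp^*_{j,q}y_q$. Solving along a spanning tree of the dual graph of each disk, rooted at a boundary edge, gives such a flow of norm poly. Its circulation along $\beta_q$ is $p^*_{j,q}/\alpha$, so its circulation along $\omega_i$ is $N^3\delta_{ij}/\alpha$. On $c_{i,r}$, let it be the uniform flow with circulation $2^rN^3\delta_{ij}/\alpha$, and extend it by (T2). Then $\|z_j\|\le\text{poly}/s_j$, and $Az_j=\sum_qp^*_{j,q}y_q$ is within $O(N^{-2})$ of $u_j$.

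**6. Conclusion.** Let $E$ equal $\Xi_{qq}$ on the edges of $Y_q$ in Step 4, or on its triangles in Step 5, and zero elsewhere. The $y_q$ are unit vectors with disjoint supports, so $\langle u_i,Eu_j\rangle=p_i^\top\Xi p_j$. Conditions (i) and (iii) of Lemma 9 thus hold for large $N$.

Each edge lies in $O(N^4)$ triangles, so $1\le\Lambda=O(N^4)$. Choose a power of two $Q=N^{O(1)}$ that exceeds $N$, $\Lambda$ and all the poly factors. Then (ii) holds as well. The complex has $O(N\ell+N^5+N^2\log Q)=N^{O(1)}$ simplices, and Lemma 9 applies. ∎

### B.4 Proof of Theorem 7

The upper bounds follow from Theorem 3 with $\rho=1$.

For the node lower bound, take a single edge and $h(\lambda)=\lambda/\Lambda$, and multiply the edge weight by $e^{2\epsilon}$. The filter changes by $(e^{2\epsilon}-1)/2\ge\epsilon$.

For the other lower bounds, letting $\epsilon\to0$ shows that each $\Delta$ is at least the corresponding $\|\partial_Eh(L)\|$. In Proposition 5, choose an even $N$ of order $(\log\min\{n,T\})^{1/3}$. In Proposition 6, choose an even $N$ of order $\min\{n^c,(\log T)^{1/2}\}$, with $c$ small. For large $n$ and $T$, these choices respect the limits on size and degree. They give the stated rates for $\Delta_{1,\rm d}$, $\Delta_{1,\rm u}$ and $\Delta_{2,\rm d}$.

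Higher orders follow by suspension. Add two nodes $o_\pm$ and join each of them to every simplex $s$, which gives $3n+2$ simplices. The map

$$\iota s=([s,o_+]-[s,o_-])/\sqrt2$$

is an isometry onto the signals of the next order that change sign when $o_+$ and $o_-$ are swapped. The new incidence matrices satisfy $B'_{k+1}\iota=\iota B_k$ for $k\ge1$. They commute with the swap, so $\iota$ intertwines their transposes as well. Give $[s,o_\pm]$ the perturbation of $s$. Each example of Proposition 6 then appears on an invariant subspace one order higher. Repeating the suspension covers every fixed $k$. ∎
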